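\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{center}
{\Large\bf Sharp limits to inference on conditional expectiles\\ without smooth innovations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We study conditional expectiles at a fixed level $\tau<1/2$ in regular scale models, such as the covariance-stationary GJR-GARCH(1,1). The innovations are iid and standardized, with eight moments and at least three support points, but need not be smooth. An atom at the innovation expectile can multiply the estimation risk of the two-step quasi-likelihood estimator by up to $(1+6\tau)/(8\tau)$. This constant is sharp over regular models for $\tau\le1/4$. In a suitable ARCH(1) model, the Wald interval has asymptotic coverage arbitrarily close to zero, even along a sequence of smooth densities. We then give a lower bound, at every such innovation law, on the length of prediction intervals with locally uniform conditional coverage. A single feasible interval attains the bound at all these laws and has asymptotically exact coverage, locally uniformly.

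\section{Introduction}

Capital requirements rest on estimates of tail risk, so the error bounds attached to those estimates matter. In this respect, the expectiles of Newey and Powell (1987) seem to have an advantage over quantiles. The standard error of a quantile involves a density, whereas that of an expectile involves only moments and a probability. Fernandes, Henriques and Mendes (2026, henceforth FHM) carry this advantage over to conditional scale models. They fit the volatility by quasi-maximum likelihood (QML), take the expectile of the residuals, and obtain Gaussian prediction intervals. Their only smoothness condition on the innovation law is that it has no atom at its expectile.

This paper asks whether that condition can go, and how much shorter the intervals can be. For the two-step estimator, the condition is necessary. First-step errors spread an atom across the kink of the expectile score, which creates a one-sided error of order $n^{-1/2}$. We find the exact worst case. Estimation risk can be arbitrarily close to $3.25$ times what FHM's variance formula gives at $\tau=0.05$, and to $13.25$ times at $\tau=0.01$, but no larger. The loss of coverage has no such bound. For any critical value, there is an ARCH(1) model in which the Wald interval almost never covers. The same happens along smooth densities with a common compact support, so FHM's pointwise result cannot be made uniform under moment bounds alone.

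The failure belongs to the estimator and not to the problem. An atom away from zero makes the Fisher information for scale infinite. A first step that uses this information therefore becomes accurate enough precisely when the kink would otherwise matter. We build an interval on this observation and show that it is asymptotically exact under drifting laws with no smoothness at all. A matching lower bound shows that its asymptotic length bound cannot be reduced at any law. The usual trade-off is thus reversed: QML needs a smoothness condition, and the efficient procedure does not.

Several strands of work are close to ours. Gao and Song (2008) and Francq and Zako\"ian (2015) study two-step estimators of quantile-based risk measures. Ma, Peng and Zhang (2026) develop standard errors and bootstrap intervals for a two-step expectile estimator. Beutner, Heinemann and Smeekes (2021) clarify the meaning of conditional coverage. Holzmann and Klar (2016) derive the non-Gaussian limit of an iid sample expectile at an atom, an instance of the nondifferentiability studied by Hirano and Porter (2012). Studentization removes that effect, as we show below, but it does not remove the one that residuals create. We assess uniformity through drifting sequences, as do Andrews and Guggenberger (2010).

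For smooth densities, our variance bound is the one suggested by the adaptive estimation theory of Linton (1993) and Drost and Klaassen (1997). Our construction also borrows the variational form of Fisher information (Huber, 1981; Ruckdeschel and Rieder, 2010), adaptation by estimated scores (Stone, 1975; Cox, 1985; Newey, 1988), and the correction for a known mean (Levit, 1975). The contribution here is a bound that covers nonsmooth laws, together with one interval that attains it while keeping locally uniform coverage.

Section~2 sets out the model. Section~3 gives the bounds and examples for the two-step estimator, and Section~4 derives the shortest intervals. Section~5 concludes. Appendix~A contains the assumptions and all proofs.

\section{Conditional expectiles}

We observe $y_1,\ldots,y_n$ from
\[
y_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t(\theta)=\sigma(y_{t-1},y_{t-2},\ldots;\theta),\qquad \theta\in\Theta\subset\mathbb R^m,\quad m\ge2.
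\]
The innovations are iid with law $F\in\mathcal P$. The class $\mathcal P$ consists of all laws with mean zero, unit variance, a finite eighth moment and at least three support points. Fix $\tau\in(0,1/2)$; upper levels follow by a change of sign. Write $u^+=\max(u,0)$, $u^-=(-u)^+$, $w(u)=\tau+(1-2\tau)\mathbf 1(u<0)$ and $\phi(u)=uw(u)$. The innovation expectile $\xi_0<0$ solves $\E\phi(\eta-\xi_0)=0$. The target is $c_{n+1}=\sigma_{n+1}\xi_0$, where $\sigma_{n+1}$ is the true volatility.

Let $\widetilde\sigma_t$ be the volatility computed from fixed initial values, $\widehat\theta$ the Gaussian QML estimator, and $\widehat\eta_t=y_t/\widetilde\sigma_t(\widehat\theta)$. The two-step estimator is $\widehat c_{n+1}=\widetilde\sigma_{n+1}(\widehat\theta)\widehat\xi$, where $\widehat\xi$ is the sample expectile of the $\widehat\eta_t$. Its infeasible counterpart is $\widehat c^{\,0}_{n+1}=\sigma_{n+1}\widehat\xi^{\,0}$, where $\widehat\xi^{\,0}$ is the sample expectile of the $\eta_t$.

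Put $\psi=\phi(\eta-\xi_0)$, $\sigma_\psi^2=\E\psi^2$, $\kappa=\E\eta^4$, and
\[
\Psi=\E w(\eta-\xi_0),\qquad p=\Pr(\eta=\xi_0),\qquad k=\frac{(1-2\tau)p}{\Psi}\le\frac{1-2\tau}{\tau}.
\]
Let $D_t$ be the gradient of $\log\sigma_t(\theta)$ at the true parameter, and let $D$ have its stationary law. Define $J=\E D$, $I=\E DD'$ and $\Lambda(d)=(d-J)'I^{-1}(d-J)$.

We call the model \emph{regular at} $(\theta_0,F)$ if Assumptions~A1 to~A4 hold. They ask for a volatility family that is closed under rescaling, smooth in $\theta$ and stable over time, and for the usual expansion of the QML estimator. Proposition~\ref{p:garch} verifies them for covariance-stationary ARCH(1), GARCH(1,1) and GJR-GARCH(1,1) models at every $F\in\mathcal P$. In a regular model with $p=0$, FHM's asymptotic variance reduces to
\begin{equation}\label{e:V}
V_{n+1}=\sigma_{n+1}^2\left[\frac{\sigma_\psi^2}{\Psi^2}+\xi_0^2\,\frac{\kappa-1}{4}\,\Lambda(D_{n+1})\right].
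\end{equation}

A sequence of data-generating processes \emph{approaches} $(\theta_0,F)$ if the following holds. The $n$th process obeys $y_t=\sigma_t(\theta_n)\eta_t$ for $t\ge1$, with $\theta_n\to\theta_0$. Its innovations are iid with law $F_n\in\mathcal P$, where $F_n\Rightarrow F$ with bounded eighth moments. Its pre-sample $(y_t)_{t\le0}$ is independent of these innovations and has uniformly bounded second moments. The target is then $c_{n+1}=\sigma_{n+1}(\theta_n)\xi_n$, where $\xi_n$ is the expectile of $F_n$.

Following FHM, fix $m_n\to\infty$ with $m_n/n\to0$, and let $\mathcal H_n$ be generated by $\eta_{n-m_n+1},\ldots,\eta_n$. Intervals $\mathcal I_n$ are \emph{honest at} $(\theta_0,F)$ if
\[
\Pr(c_{n+1}\in\mathcal I_n\mid\mathcal H_n)\ge1-\alpha+o_p(1)
\]
along every sequence that approaches $(\theta_0,F)$. This is what we mean by locally uniform conditional coverage.

\section{Estimation risk of the two-step estimator}

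Let $(Z,H)$ be the centered Gaussian limit of $\big(n^{-1/2}\sum_t\phi(\eta_t-\xi_0),\sqrt n(\widehat\theta-\theta_0)\big)$. Take $D$ and an independent copy $D_*$, both independent of $(Z,H)$. Set $U=\xi_0(D-J)'H$ and $U_*=\xi_0(D_*-J)'H$. Define $T$ and $T_0$ as the functions of $(Z,H)$ that solve
\begin{equation}\label{e:T}
T+k\,\E\big[(T+U)^+\mid Z,H\big]=Z/\Psi=T_0+kT_0^+.
\end{equation}

\begin{theorem}[Limit distribution]\label{t:limit}
Let the model be regular at $(\theta_0,F)$. Under the stationary law,
\[
\frac{\sqrt n}{\sigma_{n+1}}\big(\widehat c_{n+1}-c_{n+1},\ \widehat c^{\,0}_{n+1}-c_{n+1}\big)\Rightarrow(T+U_*,\ T_0).
\]
Moreover, $T\le T_0$, and $T=T_0$ almost surely if and only if $p=0$.
\end{theorem}

If $p>0$, then $\E(T+U_*)<\E T_0<0$. Continuity at $\xi_0$ is therefore necessary for a centered Gaussian approximation. The variable $T_0$ is the iid limit of Holzmann and Klar (2016), whereas the gap $T_0-T$ is due to the use of residuals.

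We measure estimation risk by $\mathcal R=\E(T+U_*-T_0)^2$. This is the second moment of the limiting distance between the feasible and infeasible estimators. Formula~\eqref{e:V}, averaged over the forecast state, puts it at
\[
\mathcal R_0=\E U_*^2=\xi_0^2(\kappa-1)(m-1)/4.
\]

\begin{theorem}[Sharp bounds on estimation risk]\label{t:risk}
In every regular model,
\[
1\le\frac{\mathcal R}{\mathcal R_0}\le1+\frac k8\le\frac{1+6\tau}{8\tau},
\]
with equality on the left if and only if $p=0$. For $\tau\le1/4$, the last constant is the supremum of $\mathcal R/\mathcal R_0$ over regular models with $m=2$ and finitely supported innovations.
\end{theorem}

One might hope to restore coverage by inflating the standard error accordingly. However, the extra error $T_0-T$ is the same in every forecast state, while the standard error may be small in nearly all states. Let $\widehat V_{n+1}$ be the variance estimator in FHM's Corollary~1.

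\begin{theorem}[Collapse of the Wald interval]\label{t:wald}
Fix $\tau\in(0,1/2)$, $z\in(0,\infty)$ and $\delta>0$. There are $a\in(0,1)$ and a finitely supported $F\in\mathcal P$ with $a^4\E\eta^8<1$ such that, in the stationary model $\sigma_t^2=\omega+ay_{t-1}^2$ with true value $\omega=1$,
\[
\limsup_{n\to\infty}\Pr\Big\{|\widehat c_{n+1}-c_{n+1}|\le z\sqrt{\widehat V_{n+1}/n}\Big\}<\delta.
\]
The same holds, with the same parameters and moment condition, along laws $F_n\Rightarrow F$ in $\mathcal P$ that have infinitely differentiable densities supported in a common compact set.
\end{theorem}

Returns in this example have eight moments, and each $F_n$ meets FHM's continuity condition. Under $F$, the collapse is entirely due to the first step. With observed innovations, the plug-in estimator of $\Psi$ equals $\Psi\{1+k\mathbf 1(\widehat\xi^{\,0}>\xi_0)\}+o_p(1)$. The infeasible Wald statistic thus converges to $\Psi(T_0+kT_0^+)/\sigma_\psi=Z/\sigma_\psi$, which is standard normal.

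\section{Shortest prediction intervals}

For a smooth function $g$, write $\dot g(x)=xg'(x)$. The Fisher information for scale is
\[
\iota=\sup_{g\in C_c^\infty(\mathbb R)}\big\{2\E\dot g(\eta)-\Var\,g(\eta)\big\}\in(0,\infty].
\]
Let $z$ now be the $(1-\alpha/2)$-quantile of the standard normal law. With $\varrho=\E(\psi\eta)$ and $1/\infty=0$, define
\[
V^*_{n+1}=\sigma_{n+1}^2\left[\frac{\sigma_\psi^2-\varrho^2}{\Psi^2}+\frac{\xi_0^2}{\iota}\,\Lambda(D_{n+1})\right].
\]
The first term is positive, because $\psi$ is not an affine function of $\eta$ on a support with three points.

\begin{theorem}[Lower bound]\label{t:lower}
Let the model be regular at $(\theta_0,F)$, and let $\mathcal I_n$ be honest there. For every $\varepsilon\in(0,1)$ and every open set $A$ with $\Pr(D\in A)>0$, the stationary law satisfies
\[
\liminf_{n\to\infty}\Pr\Big\{D_{n+1}\in A,\ \ \mathrm{length}(\mathcal I_n)>(1-\varepsilon)\,2z\sqrt{V^*_{n+1}/n}\Big\}>0.
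\]
\end{theorem}

Thus no honest interval beats the length $2z\sqrt{V^*_{n+1}/n}$ by a fixed factor with probability tending to one, even on a small set of forecast states.

To attain the bound, fix $g_1,g_2,\ldots\in C_c^\infty(\mathbb R)$ whose span is dense in that space for the norm $\|g\|_\infty+\|\dot g\|_\infty$. Scale them so that $|g_j|,|\dot g_j|,|\ddot g_j|\le1$. Let $K=\lceil\log n\rceil$ and $\mathbf g=(g_1,\ldots,g_K)'$. Write $\widehat\mu$ for the sample mean of $\dot{\mathbf g}(\widehat\eta_t)$ and $\widehat C$ for the sample covariance matrix of $\mathbf g(\widehat\eta_t)$. Set
\[
\widehat\lambda=(\widehat C+K^{-1}\mathrm{Id})^{-1}\widehat\mu,\qquad
\widehat\iota=\widehat\lambda'\widehat\mu,\qquad
\widehat\nu=\widehat\lambda'\widehat C\widehat\lambda/\widehat\iota^{\,2}.
\]
Let $\widehat D_t=\partial_\theta\log\widetilde\sigma_t(\widehat\theta)$ and $\widehat\psi_t=\phi(\widehat\eta_t-\widehat\xi)$. Let $\widehat J,\widehat I,\widehat\Psi,\widehat\varrho$ be the corresponding sample averages, and let $\widehat\Lambda=(\widehat D_{n+1}-\widehat J)'\widehat I^{-1}(\widehat D_{n+1}-\widehat J)$. We update the first step by
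\[
\theta^*=\widehat\theta+\frac{1}{n\widehat\iota}\,\widehat I^{-1}\sum_{t=1}^n(\widehat D_t-\widehat J)\,\widehat\lambda'\mathbf g(\widehat\eta_t).
\]
We then invert the expectile score, taking $\mathcal I_n^*=\{c:|S_n(c)|\le z\widehat s\}$ with
\begin{align*}
S_n(c)&=\frac1{\sqrt n}\sum_{t=1}^n\left[\phi\Big(\frac{y_t}{\widetilde\sigma_t(\theta^*)}-\frac{c}{\widetilde\sigma_{n+1}(\theta^*)}\Big)-\widehat\varrho\,\widehat\eta_t\right],\\
\widehat s^{\,2}&=\frac1n\sum_{t=1}^n(\widehat\psi_t-\widehat\varrho\,\widehat\eta_t)^2+\widehat\Psi^2\widehat\xi^{\,2}\,\widehat\nu\,\widehat\Lambda.
\end{align*}
This set is an interval because $S_n$ is decreasing. If $\theta^*$ is undefined or outside $\Theta$, an event of vanishing probability, we report $\mathbb R$.

\begin{theorem}[Attainment without smoothness]\label{t:upper}
Let the model be regular at $(\theta_0,F)$. Along every sequence that approaches $(\theta_0,F)$,
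\[
\Pr(c_{n+1}\in\mathcal I_n^*\mid\mathcal H_n)\to1-\alpha\quad\text{in probability}.
\]
Under the stationary law, $\mathrm{length}(\mathcal I_n^*)\le\{1+o_p(1)\}\,2z\sqrt{V^*_{n+1}/n}$, with equality if $p=0$.
\end{theorem}

Since $\varrho\ge\tau$ and $\iota\ge4/(\kappa-1)$, we have $V^*_{n+1}<V_{n+1}$ whenever $p=0$. For Gaussian innovations, $\iota=2$ and $\varrho=\Psi$, so that $V^*_{n+1}=V_{n+1}-\sigma_{n+1}^2$. At $\tau=0.05$, this lowers the first term in~\eqref{e:V} from about $2.04$ to about $1.04$. The state-dependent cost of the first step can be removed altogether if and only if $\iota=\infty$.

\section{Conclusion}

The two-step theory for conditional expectiles cannot dispense with its continuity condition, and its Wald interval is not uniformly valid under moment bounds alone. An efficient first step combined with score inversion resolves both problems and attains the best length bound at every law in $\mathcal P$.

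Our results are asymptotic. The extremal examples have very large kurtosis, so they mark the limits of the theory and do not describe typical returns. We leave open the sharp constant in Theorem~\ref{t:risk} for $1/4<\tau<1/2$, as well as the choice of basis and penalty in finite samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andrews, D.W.K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26.

Beutner, E., Heinemann, A. and Smeekes, S. (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15.

Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics} 37.

Drost, F.C. and Klaassen, C.A.J. (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81.

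Fernandes, M., Henriques, V. and Mendes, E.F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10.

Francq, C. and Zako\"ian, J.-M. (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184.

Gao, F. and Song, F. (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24.

Gouri\'eroux, C. and Monfort, A. (1992). Qualitative threshold ARCH models. \emph{Journal of Econometrics} 52.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium} 1.

Hamadeh, T. and Zako\"ian, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. \emph{Journal of Statistical Planning and Inference} 141.

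Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.

Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electronic Journal of Statistics} 10.

Huber, P.J. (1981). \emph{Robust Statistics}. Wiley.

Levit, B.Ya. (1975). Conditional estimation of linear functionals. \emph{Problems of Information Transmission} 11.

Linton, O. (1993). Adaptive estimation in ARCH models. \emph{Econometric Theory} 9.

Ma, Y., Peng, H. and Zhang, F. (2026). Conditional expectile-based value-at-risk: Semiparametric estimation and inference. arXiv:2611.02716.

Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics} 38.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.

Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. \emph{Statistics and Probability Letters} 80.

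Scarf, H. (1958). A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics} 3.

Swensen, A.R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{Journal of Multivariate Analysis} 16.\par}

\appendix
\section{Technical Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Conditions and notation}

Throughout, $\theta_0$ is interior to $\Theta$ and $F\in\mathcal P$. Sums over $t$ run from $1$ to $n$, and $C$ is a generic constant. Assumptions~A2 to~A4 must hold along every sequence that approaches $(\theta_0,F)$, with $D_t=\partial_\theta\log\sigma_t(\theta_n)$. Along such a sequence, $\xi_n\to\xi_0$ and the innovation moments of order below eight converge.

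\begin{assumption}[Stationarity and rescaling]
At $(\theta_0,F)$ there is a stationary, ergodic and causal solution with finite variance, and $I$ is positive definite. There is a continuously differentiable map $(s,\theta)\mapsto\theta^{(s)}$ near $(1,\theta_0)$ with $\theta^{(1)}=\theta$ and $\sigma(\cdot\,;\theta^{(s)})=s\,\sigma(\cdot\,;\theta)$.
\end{assumption}

\begin{assumption}[Envelopes and initial values]
On a ball $\mathcal V$ around $\theta_0$, the first three derivatives of $\log\sigma_t$ are bounded by predictable variables $B_t\ge1$ with $\sup_{n,t\le n+1}\E B_t^8<\infty$. On $\mathcal V$, the function $\log\widetilde\sigma_t-\log\sigma_t$ and its gradient are bounded by $C_n\rho^t$, where $\rho<1$ and $C_n=O_p(1)$.
\end{assumption}

\begin{assumption}[Forecast state]
For bounded continuous $f$, $n^{-1}\sum_tf(D_t)\to\E f(D)$ in probability. Also $D_{n+1}\Rightarrow D$, and $D_{n+1}$ differs by $o_p(1)$ from an $\mathcal H_n$-measurable vector.
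\end{assumption}

\begin{assumption}[First step]
$H_n:=\sqrt n(\widehat\theta-\theta_n)=\frac12I^{-1}n^{-1/2}\sum_t(\eta_t^2-1)D_t+o_p(1)$.
\end{assumption}

Differentiating in $s$ in Assumption~A1 gives vectors $e_n\to e$ with $e_n'D_t=1$ and $e'D=1$. Hence
\begin{equation}\label{e:e}
I^{-1}J=e,\qquad (D-J)'e=0,\qquad I^{-1}\Var(D)\,h=h-eJ'h.
\end{equation}
It follows that $\E\Lambda(D)=m-1$. Moreover, $\Var H=\frac{\kappa-1}4I^{-1}$, and $\mathrm{Cov}(H,Z)$ is a multiple of $e$. Thus $H-eJ'H$, which determines $U$ and $U_*$, is independent of $Z$. This explains why~\eqref{e:V} has no cross term.

\begin{proposition}[Regular models]\label{p:garch}
(i) Let $\sigma_t^2=\omega+a_+(y_{t-1}^+)^2+a_-(y_{t-1}^-)^2+\beta\sigma_{t-1}^2$, where $\Theta$ is compact and $\omega>0$, $a_\pm\ge0$, $0\le\beta<1$ on $\Theta$. The model is regular at $(\theta_0,F)$ if $\beta+a_+\E(\eta^+)^2+a_-\E(\eta^-)^2<1$ there. The same holds for the submodels $a_+=a_-$, with or without the restriction $\beta=0$.

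(ii) Let $\log\sigma_t=\theta_1+\theta_2X_t$ with $\Theta$ compact, where $X_t$ is a function of the signs of finitely many lagged returns. The model is regular at $(\theta_0,F)$ if $F\{0\}=0$ and $X_t$ is nondegenerate.
\end{proposition}

\begin{proof}
(i) Rescaling multiplies $(\omega,a_+,a_-)$ by $s^2$. For the fixed law $F$, we use the known facts that the stationary solution exists, that $\theta_0$ uniquely maximizes the expected Gaussian criterion, and that $I$ is positive definite. They require only that $\eta$ takes both signs and at least three values (Francq and Zako\"ian, 2004; Hamadeh and Zako\"ian, 2011).

Along an approaching sequence, $\E\sigma_t^2$ obeys a linear recursion whose coefficient is eventually bounded below one. Hence $\E y_t^2$ is uniformly bounded. Write $\sigma_t^2(\theta)=\sum_{j\ge0}\beta^jq_{t-1-j}(\theta)$, where $q_t(\theta)$ is comparable to $1+y_t^2$ on $\mathcal V$. With $\bar\beta=\max_\Theta\beta$, the $j$th term divided by $\sigma_t^2(\theta)$ is at most
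\[
\min\{1,C\bar\beta^j(1+y_{t-1-j}^2)\}\le C\bar\beta^{j/24}(1+y_{t-1-j}^2)^{1/24}.
\]
Taking up to three derivatives multiplies this bound by at most $C(1+j)^3$. Evaluating the numerator at another point of $\mathcal V$ multiplies it by at most $C(1+\epsilon)^j$, with $\epsilon$ small if $\mathcal V$ is small. The resulting series is bounded in $L^{24}$. A multiple of its cube serves as $B_t$ and also bounds $\sigma_t(\theta_n)/\sigma_t(\theta)$. Initial values affect only the terms with $j\ge t-1$, so their effect on these derivatives is at most $C_n\rho^t$. This proves A2.

Couple the innovations with innovations of law $F$ through their quantile functions, and let bars denote the stationary solution at $(\theta_0,F)$. The variance recursion gives
\[
\E|\sigma_{t+1}^2-\bar\sigma_{t+1}^2|\le\rho\,\E|\sigma_t^2-\bar\sigma_t^2|+o(1)
\]
for some $\rho<1$, uniformly in $t$. So the two versions of $(y_t^\pm)^2$ differ in $L^1$ by $C\rho^t+o(1)$. After increasing $\rho$, the same holds for $\sigma_t^2(\theta)$ and its gradient, with a supremum over $\Theta$ inside the expectation. The ergodic theorem gives the first two claims in A3. The third follows from the same contraction, by restarting the recursion at time $n-m_n$.

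Since the variances are bounded below, the coupling also shows that the two Gaussian criteria differ by $o_p(1)$ uniformly on $\Theta$. The uniform ergodic theorem then gives consistency of $\widehat\theta$. Up to the effect of initial values, the average Hessian at $\theta_n$ converges to $-2I$, and the third derivatives on $\mathcal V$ are bounded by $Cn^{-1}\sum_t(1+\eta_t^2)B_t^5=O_p(1)$. A Taylor expansion of the first-order condition gives A4.

(ii) Rescaling shifts $\theta_1$, and initial values affect finitely many terms. The vectors $D_t=(1,X_t)'$ are bounded and finitely dependent, and their laws converge. The criterion converges uniformly to a strictly concave limit maximized at $\theta_0$, so the same Taylor expansion applies.
\end{proof}

The models in (ii) are of the qualitative threshold type of Gouri\'eroux and Monfort (1992).

\subsection{Auxiliary results}

We use two standard facts along approaching sequences. By A2, the first claim in A3 extends to continuous functions of quadratic growth.

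\medskip\noindent\emph{Averaging.} If $A_t$ is predictable, and $A_t$ and $f_n(\eta_t)$ have bounded second moments, then $n^{-1}\sum_tA_t\{f_n(\eta_t)-\E f_n(\eta_t)\}$ is $O(n^{-1/2})$ in $L^2$.

\medskip\noindent\emph{Blocking.} Let the vector $f_n(\eta_t)$ be centered, with a convergent covariance matrix and fourth moments of order $o(n)$. By the martingale central limit theorem, $n^{-1/2}\sum_tf_n(\eta_t)(1,D_t')$ has a Gaussian limit. Its last $m_n$ terms are negligible in $L^2$, and the others are independent of $\mathcal H_n$. The limit therefore also holds conditionally on $\mathcal H_n$, in probability, and it is independent of the limit of $D_{n+1}$. This is FHM's blocking argument.

\medskip
For $\theta=\theta_n+h/\sqrt n$, let $u_t=\log\widetilde\sigma_t(\theta)-\log\sigma_t(\theta_n)$, so that the residual is $\eta_t\exp(-u_t)$. By A2, $u_t=D_t'h/\sqrt n+O(B_t^2/n+C_n\rho^t)$ and $\max_t|u_t|=O_p(1)$. Consequently, uniformly for bounded $h$,
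\begin{equation}\label{e:res}
\sum_t\big|y_t/\widetilde\sigma_t(\theta)-\eta_t+\eta_tD_t'h/\sqrt n\big|=O_p(1).
\end{equation}
Put $r_t=\eta_t-\xi_n$, $Z_n=n^{-1/2}\sum_t\phi(r_t)$ and
\[
R_n(v,h)=\frac1{\sqrt n}\sum_t\phi\Big(r_t-\frac{v+\eta_tD_t'h}{\sqrt n}\Big).
\]
The map $\phi$ is Lipschitz. So $R_n$ has a Lipschitz constant of order $O_p(1)$, and, uniformly on compact sets,
\begin{equation}\label{e:R}
\frac1{\sqrt n}\sum_t\phi\Big(\frac{y_t}{\widetilde\sigma_t(\theta)}-\xi_n-\frac v{\sqrt n}\Big)=R_n(v,h)+o_p(1).
\end{equation}

\begin{lemma}[Local expansion]\label{l:exp}
The following hold uniformly on compact sets.

(i) If $p=0$, or if $F_n=F$ for all $n$, then with $x=v+\xi_0J'h$,
\[
R_n(v,h)=Z_n-\Psi\Big[x+k\,\E\{x+\xi_0(D-J)'h\}^+\Big]+o_p(1).
\]

(ii) Along every approaching sequence, $R_n(-\xi_0s,se)=Z_n+o_p(1)$.
\end{lemma}

\begin{proof}
By the Lipschitz property, it suffices to fix the arguments.

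(i) Write $\phi(r+d)=\phi(r)+w(r)d+\Delta(r,d)$. Then $|\Delta(r,d)|\le|d|\mathbf 1(|r|\le|d|)$ and $\Delta(0,d)=-(1-2\tau)d^-$. In both cases of the lemma, $\E w(r_t)\to\Psi$, $\Pr(r_t=0)\to p$, and
\[
\lim_{\epsilon\downarrow0}\limsup_n\Pr(0<|r_t|\le\epsilon)=0.
\]
Since $\E w(r_t)\eta_t=\xi_n\E w(r_t)$, averaging shows that the linear terms contribute $-\Psi x+o_p(1)$. Let $A_t=C(1+|\eta_t|B_t)$. The remainders with $r_t\ne0$ contribute at most $n^{-1}\sum_tA_t\mathbf 1(0<|r_t|\le A_t/\sqrt n)$, whose mean vanishes by Cauchy--Schwarz. Those with $r_t=0$ contribute
\[
-\frac{1-2\tau}n\sum_t\mathbf 1(r_t=0)(v+\xi_nD_t'h)^+=-(1-2\tau)p\,\E(v+\xi_0D'h)^++o_p(1).
\]

(ii) Positive homogeneity gives $R_n(-\xi_ns,se_n)=(1-s/\sqrt n)Z_n$, and $(\xi_n,e_n)\to(\xi_0,e)$.
\end{proof}

For a centered, square-integrable $X$, let $b(X)\ge0$ be the unique solution of $b=k\E(X-b)^+$. It is positively homogeneous, and it is positive if $k>0$ and $X$ is nondegenerate. It is jointly continuous in $k$ and in the law of $X$, under weak convergence with first absolute moments. The next lemma uses the quadratic-majorant device of Scarf (1958).

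\begin{lemma}[Size of the gap]\label{l:gap}
We have $b(X)^2+b(-X)^2\le k\E X^2/4$. If the real numbers $T,T_0,W$ satisfy $T+k\E(T+X)^+=W=T_0+kT_0^+$, then
\[
0\le T_0-T\le b(X),\qquad |T+b(X)|\le|W|,\qquad |T_0|\le|W|.
\]
\end{lemma}

\begin{proof}
For $b,b'\ge0$, we have $x^2\ge4b(x-b)^++4b'(-x-b')^+$. Take expectations with $b=b(X)$ and $b'=b(-X)$, and multiply by $k$. This gives the first claim.

The map $f(t)=t+k\E(t+X)^+$ has slope at least one and vanishes at $-b$. Hence $|T+b|\le|W|$, and likewise $|T_0|\le|W|$. Jensen's inequality gives $f(T_0)\ge W$. Subadditivity of the positive part gives $f(T_0-b)\le W+f(-b)=W$. Thus $T_0-b\le T\le T_0$.
\end{proof}

For $\xi<0$ and large $N$, set $c=\tau|\xi|/(1-2\tau)$. Let $L_N$ put mass $c/N$ at $\xi-N$, mass $(c+|\xi|)/N$ at $\xi+N$, and the remaining mass at $\xi$. This law has mean zero. Its expectile is $\xi$, because $\tau(c+|\xi|)=(1-\tau)c$.

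\begin{lemma}[Raising the kurtosis]\label{l:boost}
Let $G\in\mathcal P$ be finitely supported, with expectile $\xi$. Let $G_N$ be the law $(1-N^{-2})G+N^{-2}L_N$, rescaled to unit variance. Then $G_N\Rightarrow G$, and the quantities $\xi_0,\sigma_\psi,\Psi,k$ converge to those of $G$. Moreover, $\kappa\to\infty$ and $\E\eta^8=O(N^5)$. Outside an event of probability $O(N^{-3})$, the innovation is bounded uniformly in $N$.
\end{lemma}

\begin{proof}
The equations for the mean and the expectile are linear in the law, so the mixture has mean zero and expectile $\xi$. It converges to $G$ in total variation. The two distant points have masses of exact order $N^{-3}$, and they add a term of exact order $N^{j-3}$ to the $j$th absolute moment. In particular, the rescaling factor tends to one.
\end{proof}

\subsection{Limit distribution and estimation risk}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
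The left side of~\eqref{e:R} decreases in $v$ at rate at least $\tau$. At $(v,h)=(0,H_n)$ it is $O_p(1)$, so $v_n=\sqrt n(\widehat\xi-\xi_0)=O_p(1)$. By Lemma~\ref{l:exp}(i), $x_n=v_n+\xi_0J'H_n$ solves the first equation in~\eqref{e:T} at $(Z_n,H_n)$, up to $o_p(1)$. Taking $h=0$ shows that $\sqrt n(\widehat\xi^{\,0}-\xi_0)$ solves the second, up to $o_p(1)$. Both solutions are Lipschitz in $(Z,H)$. By A2,
\[
\sqrt n(\widehat c_{n+1}-c_{n+1})/\sigma_{n+1}=x_n+\xi_0(D_{n+1}-J)'H_n+o_p(1).
\]
Blocking gives the stated convergence, jointly with $D_{n+1}\Rightarrow D_*$.

From here on, $b(U)$ refers to the conditional law of $U$ given $H$. Lemma~\ref{l:gap} gives $T\le T_0$, and equality is clear if $p=0$. Suppose $p>0$. Since $m\ge2$ and $\kappa>1$, we have $b(U)>0$ almost surely. Also, $T_0-T\ge b(U)-2|Z|/\Psi$, where $Z$ is centered Gaussian and independent of $b(U)$. Hence $T<T_0$ with positive probability.
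\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:risk}]
Because $\E(U_*\mid Z,H)=0$, we have $\mathcal R=\mathcal R_0+\E(T_0-T)^2$. Together with Theorem~\ref{t:limit}, this gives the lower bound and its equality case. By the symmetry of $H$ and Lemma~\ref{l:gap},
\[
\E(T_0-T)^2\le\E b(U)^2=\tfrac12\E\{b(U)^2+b(-U)^2\}\le k\mathcal R_0/8.
\]

For sharpness, let $\bar k=(1-2\tau)/\tau\ge2$. Take $G$ to be $L_M$ rescaled to unit variance. As $M\to\infty$, its values of $p$ and $\Psi$ tend to $1$ and $\tau$. We can therefore fix $M$ with $k$ as close to $\bar k$ as we wish.

Under $G$, the signs of the returns are iid and nondegenerate. Every pattern of sufficiently many lagged signs thus has arbitrarily small probability. By grouping patterns, choose $X_t\in\{-1,0,1\}$ in Proposition~\ref{p:garch}(ii) with probabilities as close as we wish to $(1/\bar k,\,1-2/\bar k,\,1/\bar k)$.

Now take $F=G_N$ and write $\bar X=X_t-\E X_t$. Since $D$ is affine in a scalar,
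\begin{equation}\label{e:scalar}
U=s_N\,\mathcal G\,\bar X,\qquad s_N^2=\mathcal R_0/\E\bar X^2,
\end{equation}
where $\mathcal G$ is a standard normal function of $H$. By Lemma~\ref{l:boost}, $\mathcal R_0\to\infty$ as $N\to\infty$. Meanwhile, $\|T_0-T-b(U)\|_2\le2\sigma_\psi/\Psi$ stays bounded. Therefore
\[
\frac{\mathcal R}{\mathcal R_0}\longrightarrow1+\frac{b(\bar X)^2+b(-\bar X)^2}{2\E\bar X^2},
\]
where the right side is computed under $G$. At $k=\bar k$ and the target probabilities, $b(\pm\bar X)=1/2$ and $\E\bar X^2=2/\bar k$. The right side then equals $1+\bar k/8=(1+6\tau)/(8\tau)$, and continuity completes the proof.
\end{proof}

\subsection{Coverage of the Wald interval}

\begin{proof}[Proof of Theorem~\ref{t:wald}]
We choose a base law and a model, bound the coverage, and then smooth the law.

\medskip\noindent\emph{Step 1.}
Fix $0<\epsilon<\min(\delta,1)$. For $r\in[0,1]$, consider the symmetric law under which $\eta^2$ equals $1$, $r^2$ and $2-r^2$ with probabilities $1-\epsilon$, $\epsilon/2$ and $\epsilon/2$. It has unit variance. The quantity $\E\phi(\eta+r)$ is continuous in $r$, negative at $r=0$, and equal to $\tau$ at $r=1$. Choose a zero $r\in(0,1)$ and call the resulting law $G$. Its expectile $-r$ is an atom, so $k>0$.

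\medskip\noindent\emph{Step 2.}
Take $F=G_N$ and $a=N^{-4/3}$. Then $a^4\E\eta^8=O(N^{-1/3})$. Iterating $\sigma_t^2=1+a\eta_{t-1}^2\sigma_{t-1}^2$ shows that $\sigma_t^2\to1$ in $L^4$ as $N\to\infty$. Here
\[
D_t=\tfrac12(1-aX_t,\ X_t)',\qquad X_t=\frac{y_{t-1}^2}{1+ay_{t-1}^2}\le\frac1a.
\]
The exceptional event in Lemma~\ref{l:boost} contributes $O(N^{-3}a^{-2})=o(1)$ to $\E X_t^2$. Hence $\bar X=X_t-\E X_t$ converges in law, with second moments, to $\eta^2-1$ under $G$. This limit is nondegenerate and vanishes with probability $1-\epsilon$. Representation~\eqref{e:scalar} holds with $s_N\to\infty$.

\medskip\noindent\emph{Step 3.}
Fix $N$. FHM's estimator is
\begin{align*}
\widehat V_{n+1}=\widetilde\sigma_{n+1}^2(\widehat\theta)\Big[\widehat\sigma_\psi^2/\widehat\Psi^2
&+\widehat\xi^{\,2}(\widehat D_{n+1}-\widehat J)'\widehat\Sigma_\theta(\widehat D_{n+1}-\widehat J)\\
&+2\widehat\xi\,\widehat\Psi^{-1}(\widehat D_{n+1}-\widehat J)'\widehat\sigma_{\psi\theta}\Big].
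\end{align*}
Here $\widehat\sigma_\psi^2$, $\widehat\Sigma_\theta$ and $\widehat\sigma_{\psi\theta}$ are plug-in estimators of $\Var Z$, $\Var H$ and $\mathrm{Cov}(H,Z)$. They are built from averages of locally Lipschitz functions of $(\widehat\eta_t,\widehat\xi,\widehat D_t)$. As $\eta_t$ and $D_t$ are bounded, they are consistent. Since $\widehat\Psi\ge\tau$, the cross term vanishes by~\eqref{e:e}.

Let $\bar X_*$ be the copy of $\bar X$ that corresponds to $D_*$. By Theorem~\ref{t:limit} and the portmanteau theorem, the upper limit of the coverage is at most
\[
\Pr\big\{|T+U_*|\le z(\sigma_\psi/\tau+s_N|\bar X_*|)\big\}.
\]
By Lemma~\ref{l:gap}, this event implies
\[
|\mathcal G|\min\{b(\bar X),b(-\bar X)\}\le(z+|\mathcal G|)|\bar X_*|+\frac{|Z|+z\sigma_\psi}{\tau s_N}.
\]
Let $N\to\infty$. The minimum has a positive limit, the last term vanishes in probability, and the limit of $\bar X_*$ is zero with probability $1-\epsilon$. The upper limit of the probability is thus at most $\epsilon<\delta$. Any sufficiently large $N$ proves the first claim.

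\medskip\noindent\emph{Step 4.}
Let $\chi_t$ be independent of the innovations and iid, with mean zero, unit variance and a smooth compactly supported density. Let $F_n$ be the law of $(\eta_t+\chi_t/n)/\sqrt{1+n^{-2}}$. For large $n$, these laws have the stated properties, and their stationary solutions approach $(\theta_0,F)$. Each innovation moves by at most $C/n$, and so does the expectile. Substituting the original innovations and $\xi_0$ in $R_n$, while keeping $D_t$, changes it by $O_p(n^{-1/2})$. The proof of Lemma~\ref{l:exp}(i) therefore applies. Theorem~\ref{t:limit} and Step~3 then hold with the same limits.
\end{proof}

\subsection{Lower bound for honest intervals}

We first record three properties of $\iota$.
\begin{enumerate}
\item[(a)] Smooth truncations of $2x^2/(\kappa-1)$ give $\iota\ge4/(\kappa-1)$. Optimizing over multiples of $g$ gives $(\E\dot g)^2\le\iota\,\Var\,g$ when $\iota<\infty$.
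\item[(b)] If $p>0$, then $\iota=\infty$. To see this, take $g(x)=\epsilon\chi((x-\xi_0)/\epsilon)$ with $\chi\in C_c^\infty$ and $\chi'(0)=1$. As $\epsilon\to0$, we have $\E\dot g\to\xi_0p\ne0$ and $\Var\,g\to0$.
\item[(c)] If $\iota<\infty$, the laws of $\exp(s)\eta$ are differentiable in quadratic mean at $s=0$. Their score $\ell$ satisfies $\E\ell=0$ and $\E\ell^2=\iota$.
\end{enumerate}
For (c), note from (a) that the law of $\log|\eta|$, given either sign, has finite variational Fisher information for location. It therefore has an absolutely continuous density $f$ with $\int f'^2/f<\infty$ (Huber, 1981, Theorem~4.2). Its location family is then differentiable in quadratic mean (H\'ajek, 1972). Rescaling does not affect an atom at zero. Finally, $\E\dot g=\E(g\ell)$, and $C_c^\infty$ is dense in $L^2(F)$, so $\E\ell^2=\iota$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose the probability tends to zero along a subsequence, to which we restrict attention. We construct alternatives, compute their likelihood ratios and targets, and then count how many targets the interval can cover.

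\medskip\noindent\emph{Step 1.}
Pick $d\in A$ in the support of $D$, and put
\[
V=\frac{\sigma_\psi^2-\varrho^2}{\Psi^2}+\frac{\xi_0^2\Lambda(d)}\iota,\qquad h=\frac{\xi_0}{\iota}\,I^{-1}(d-J).
\]
By~\eqref{e:e}, $J'h=0$ and $\xi_0d'h=\xi_0^2\Lambda(d)/\iota$. Choose a bounded $g$ with $\E g(\eta)=\E\eta g(\eta)=0$ that is close to $(\psi-\varrho\eta)/\Psi$ in $L^2(F)$. This is possible because bounded functions are dense in every closed subspace of finite codimension.

For $u\le0$, let $P_{n,u}$ keep the stationary pre-sample. For $t\ge1$, let it use the parameter $\theta_0+uh/\sqrt n$ and the innovation law $(1+ug/\sqrt n)\,\mathrm dF$. This law has mean zero. By A1, we can rescale it to unit variance and absorb the factor in the parameter without changing the process. Thus $P_{n,u}$ approaches $(\theta_0,F)$.

\medskip\noindent\emph{Step 2.}
Suppose $\iota<\infty$. By (c) and the continuity of dilations in $L^2$, the family obtained by tilting and then rescaling $F$ is differentiable in quadratic mean, with scores $g$ and $\ell$. Let $L_{nt}$ be the conditional likelihood ratio of $y_t$ under $P_{n,u}$ against $P_{n,0}$, and put
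\[
W_{nt}=un^{-1/2}\{g(\eta_t)+\ell(\eta_t)D_t'h\}.
\]
By A2 and dominated convergence, $\sum_t\E(\sqrt{L_{nt}}-1-W_{nt}/2)^2\to0$, and the expected singular masses sum to $o(1)$. The $W_{nt}$ are normalized stationary, ergodic, square-integrable martingale differences. Under these conditions, the martingale form of Le Cam's expansion (Swensen, 1985, Lemma~1) gives
\[
\log L_{n,u}=\sum_tW_{nt}-u^2\gamma^2/2+o_p(1),\qquad \gamma^2=\E g^2+\xi_0^2\Lambda(d)/\iota,
\]
for the full likelihood ratio $L_{n,u}$. There is no cross term in $\gamma^2$ because $J'h=0$. If $\iota=\infty$, then $h=0$, and the same formula follows by expanding $\log(1+ug/\sqrt n)$.

By ergodicity, the martingale sum is asymptotically normal. Dropping its last $m_n$ terms shows that it is asymptotically independent of $D_{n+1}$. In particular, the alternatives are contiguous and the $L_{n,u}$ are uniformly integrable.

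\medskip\noindent\emph{Step 3.}
The left derivative of $\xi\mapsto\E\phi(\eta-\xi)$ at $\xi_0$ is $-\Psi$, whether or not $p=0$. Since $u\E(g\psi)\le0$, the tilted law has expectile $\xi_0+u\E(g\psi)/(\Psi\sqrt n)+o(n^{-1/2})$. The target $c^{(u)}$ under $P_{n,u}$ therefore satisfies
\[
\sqrt n\,(c^{(u)}-c^{(0)})/\sigma_{n+1}=u\big\{\E(g\psi)/\Psi+\xi_0D_{n+1}'h\big\}+o_p(1).
\]
Take a small ball $B\subset A$ around $d$ with $\Pr(D\in\partial B)=0$. Let $E_n=\{D_{n+1}\in B\}$ and $\pi=\Pr(D\in B)>0$. By the choice of $g$ and $B$, we can make $\gamma^2$ arbitrarily close to $V$. On $E_n$, the same is true of the term in braces and of $V^*_{n+1}/\sigma_{n+1}^2$.

\medskip\noindent\emph{Step 4.}
Let $\Delta=2z(1-\varepsilon/2)/\sqrt V$ and $u_j=-j\Delta$ for $j=0,\ldots,M-1$. Choose $g$ and $B$ so that $\gamma\Delta/2<z$ and, on $E_n$, consecutive targets are more than $(1-\varepsilon)2z\sqrt{V^*_{n+1}/n}$ apart, outside an event of vanishing probability. By our supposition, the probability that $E_n$ occurs and $\mathcal I_n$ contains two targets then vanishes.

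By A3, $E_n$ agrees with an $\mathcal H_n$-measurable event up to $P_{n,u_j}$-probability $o(1)$, and $P_{n,u_j}(E_n)\to\pi$. Honesty and Step~2 yield
\begin{align*}
M(1-\alpha)\pi&\le\liminf_n\sum_jP_{n,u_j}\big(E_n,\ c^{(u_j)}\in\mathcal I_n\big)\le\lim_n\E\Big[\mathbf 1(E_n)\max_jL_{n,u_j}\Big]\\
&=\pi\int\max_j\Phi'(x-\gamma u_j)\,\mathrm dx=\pi\big[1+(M-1)\{2\Phi(\gamma\Delta/2)-1\}\big],
\end{align*}
where $\Phi$ is the standard normal distribution function. As $2\Phi(\gamma\Delta/2)-1<1-\alpha$, this is false for large $M$.
\end{proof}

\subsection{Validity and length of the proposed interval}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We study the estimated score and expand $\theta^*$, and then treat coverage and length.

\medskip\noindent\emph{Step 1.}
Let $\mu_n,\Gamma_n,\lambda_n,\iota_n,\nu_n$ be the population versions under $F_n$ of $\widehat\mu,\widehat C,\widehat\lambda,\widehat\iota,\widehat\nu$. Then
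\[
\iota_n=\max_\lambda\{2\lambda'\mu_n-\lambda'\Gamma_n\lambda-\|\lambda\|^2/K\},\qquad \nu_n\le1/\iota_n,\qquad\|\lambda_n\|\le K^{3/2}.
\]
Insert a fixed $\lambda$ with finitely many nonzero entries. Weak convergence and density of the span give $\liminf\iota_n\ge\iota>0$. Thus $\nu_n$ is bounded, and by (b),
\begin{equation}\label{e:dich}
\text{either }p=0\quad\text{or}\quad\nu_n\to0.
\end{equation}
If $F_n=F$, then (a) also gives $\nu_n\ge1/\iota$, so that $\nu_n\to1/\iota$.

Evaluate $u_t$ at $\widehat\theta$. The bounds on the basis give
\begin{equation}\label{e:g}
|g_j(\widehat\eta_t)-g_j(\eta_t)+\dot g_j(\eta_t)u_t|\le u_t^2/2,
\end{equation}
and both $g_j$ and $\dot g_j$ change by at most $|u_t|$. So $\widehat\mu-\mu_n$ and $\widehat C-\Gamma_n$ are $O_p(K^2/\sqrt n)$. The ridge inverses have norm at most $K$. Hence $\widehat\lambda/\widehat\iota-\lambda_n/\iota_n$ and $\widehat\nu-\nu_n$ are $O_p(K^C/\sqrt n)$.

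\medskip\noindent\emph{Step 2.}
Let $\bar D$ and $\Omega_n$ be the sample mean and covariance matrix of the $D_t$. Because $\sum_t(\widehat D_t-\widehat J)=0$, we may center $\mathbf g$ at $\E\mathbf g(\eta_t)$. By A2,
\[
\widehat D_t-D_t=\partial^2_{\theta\theta'}\log\sigma_t(\theta_n)\,H_n/\sqrt n+O(B_t\|H_n\|^2/n+C_n\rho^t).
\]
Combine this with~\eqref{e:g}. Apply averaging to the centered $g_j(\eta_t)$ with weights $1$ and $\partial^2_{\theta\theta'}\log\sigma_t(\theta_n)$, and to the centered $\dot g_j(\eta_t)$ with weights $D_t$ and $D_tD_t'$. This yields
\begin{align*}
\frac1{\sqrt n}\sum_t(\widehat D_t-\widehat J)\mathbf g(\widehat\eta_t)'={}&\frac1{\sqrt n}\sum_t(D_t-\bar D)\{\mathbf g(\eta_t)-\E\mathbf g(\eta_t)\}'\\
&-\Omega_nH_n\mu_n'+O_p(K/\sqrt n).
\end{align*}
The matrix is $O_p(K)$, so Step~1 allows us to replace $\widehat\lambda/\widehat\iota$ by $\lambda_n/\iota_n$ in $\theta^*$.

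Let $\zeta_t=\lambda_n'\{\mathbf g(\eta_t)-\E\mathbf g(\eta_t)\}/\iota_n$. It has variance $\nu_n$ and is bounded by $CK^2$. Using $\mu_n'\lambda_n=\iota_n$ and~\eqref{e:e}, we obtain
\[
H_n^*:=\sqrt n(\theta^*-\theta_n)=eJ'H_n+Y_n+o_p(1),\qquad Y_n=\frac{I^{-1}}{\sqrt n}\sum_t(D_t-J)\zeta_t.
\]

\medskip\noindent\emph{Step 3.}
By~\eqref{e:res} and averaging, $n^{-1/2}\sum_t\widehat\eta_t=n^{-1/2}\sum_t\eta_t+o_p(1)$. The bounds on $u_t$ also give $n^{-1}\sum_t(\widehat\eta_t-\eta_t)^2=o_p(1)$. Hence $\widehat\xi$, $\widehat\varrho$ and the first term of $\widehat s^{\,2}$ converge to $\xi_0$, $\varrho$ and $\sigma_\psi^2-\varrho^2$. If $p=0$, then $\widehat\Psi$ converges to $\Psi$; in any case it is bounded. By~\eqref{e:dich},
\[
\widehat s^{\,2}=\sigma_\psi^2-\varrho^2+\Psi^2\xi_0^2\nu_n\Lambda(D_{n+1})+o_p(1).
\]

Put $Z_n^\perp=Z_n-\varrho\,n^{-1/2}\sum_t\eta_t$. At the true target, the first part of $S_n$ equals $R_n(-\xi_0D_{n+1}'H_n^*,H_n^*)+o_p(1)$. If $p=0$, apply Lemma~\ref{l:exp}(i). If $p>0$, then $Y_n=o_p(1)$ by~\eqref{e:dich}, and Lemma~\ref{l:exp}(ii) applies with $s=J'H_n$. In both cases,
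\[
S_n(c_{n+1})=Z_n^\perp+\Psi\xi_0(D_{n+1}-J)'Y_n+o_p(1).
\]
Consider any subsequence along which the covariance matrix of $(\phi(r_t),\eta_t,\zeta_t)$ converges, and let $\nu=\lim\nu_n$. By blocking, $(Z_n^\perp,Y_n)$ is asymptotically Gaussian given $\mathcal H_n$. Its limiting variances are $\sigma_\psi^2-\varrho^2$ and $\nu I^{-1}\Var(D)I^{-1}$. The two components are asymptotically uncorrelated, since $\bar D\to J$.

By~\eqref{e:e} and A3, the variance of the resulting conditional Gaussian approximation to $S_n(c_{n+1})$ agrees with $\widehat s^{\,2}$ up to $o_p(1)$. So $S_n(c_{n+1})/\widehat s$ is asymptotically standard normal given $\mathcal H_n$. Every subsequence has a further subsequence of this kind, which proves the coverage claim.

\medskip\noindent\emph{Step 4.}
Under the stationary law, Lemma~\ref{l:exp}(i) applies for every value of $p$. Recall that $k=0$ or $Y_n=o_p(1)$. Uniformly for bounded $x$, we thus have
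\[
S_n(c_{n+1}+\sigma_{n+1}x/\sqrt n)=S_n(c_{n+1})-\Psi(x+kx^+)+o_p(1).
\]
By monotonicity, both endpoints of $\mathcal I_n^*$ correspond to values $x=O_p(1)$. These values differ by at most $2z\widehat s/\Psi+o_p(1)$, with equality if $k=0$. Since $\nu_n\to1/\iota$, we have $\widehat s^{\,2}/\Psi^2=V^*_{n+1}/\sigma_{n+1}^2+o_p(1)$, which gives the stated length.
\end{proof}

\end{document}
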